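# Proximal BFGS need not converge superlinearly with a strongly convex penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the proximal BFGS method for the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x):=g(x)+h(x),$$

where the loss $g$ is convex with an $L_1$-Lipschitz gradient and the penalty $h$ is $\mu$-strongly convex. The usual superlinear convergence theory needs $\nabla^2g$ to be positive definite at the solution. We show that strong convexity of $h$ is no substitute. For every ridge or elastic-net penalty on $\mathbb R^4$ and every positive definite initial matrix, we construct a $C^\infty$ convex loss and a starting point for which convergence is not even R-superlinear. Every update is well defined, every unit step is accepted, and $\nabla^2g$ is singular only at the solution. For $n=4$ and $L_1<\mu/2$, the worst-case R-factor of the method, when its updates are defined, is of exact order $L_1/\mu$. The proximal gradient method already guarantees this order.

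## 1 Introduction

Lee, Sun and Saunders [8, 9] analyzed Newton-type methods for the composite problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x):=g(x)+h(x). \tag{1}$$

These methods keep $h$ exact and replace $g$ by a quadratic model with Hessian $H_k$. Theorem 3.8 of [8] gives Q-superlinear convergence when the eigenvalues of $H_k$ stay in a compact subset of $(0,\infty)$ and the Dennis–Moré criterion [3] holds.

For BFGS matrices, the standard verification of these hypotheses uses $\nabla^2g(x^\star)\succ0$. This fails in (i) regression with fewer observations than features and (ii) the Markov random field problem of [8, §4.2], whose loss is unchanged when a constant is added to a parameter block. An elastic-net penalty [17] makes $f$ strongly convex in both cases. We ask whether that is enough for superlinear convergence.

In general it is not. Let $h=\frac\mu2\|\cdot\|^2$ on $\mathbb R^4$ and $0<L_1<\mu/2$. For every $H_0\succ0$, we construct a $C^\infty$ loss with $0\preceq\nabla^2g\preceq L_1I$ and a starting point such that

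$$\limsup_{k\to\infty}\|x_k-x^\star\|^{1/k}\ge c_0\frac{L_1}{\mu}, \tag{2}$$

where $c_0>0$ is an absolute constant (Theorem 4.7). The left side, called the *R-factor*, is at most $2L_1/\mu$ whenever the updates are defined (Theorem 3.1). The objective is smooth, and its condition number can be arbitrarily close to one.

### 1.1 Superlinear convergence results

Byrd and Nocedal [1] derive the Dennis–Moré criterion for BFGS from a positive definite limiting Hessian and summable secant errors. Rodomanov and Nesterov [14] and Jin and Mokhtari [6] give local rates of the form $(C/k)^{k/2}$ when BFGS approximates the whole Hessian of a smooth, strongly convex function.

Singular Hessians have been treated under further hypotheses. Zhong et al. [16] study proximal quasi-Newton methods when the null space of $\nabla^2g$ is constant. Lee and Wright [7] study proximal Newton-like methods at degenerate solutions.

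The closest earlier work concerns *partitioned* BFGS. With a ridge penalty, proximal BFGS is a partitioned method with two elements, one of which is modeled exactly. The local theory of Griewank and Toint [5] admits singular element Hessians under additional assumptions. Griewank [4] proves R-superlinear convergence for uniformly convex elements and damps the update to handle singular ones. Our example shows that some such assumption or safeguard is necessary.

### 1.2 Counterexamples

BFGS can fail on nonconvex functions [2, 11] and on nonsmooth convex functions [15]. On smooth, strongly convex functions, Liu, Li and Wen [10] show that its Q-order can be one, although convergence there remains superlinear. Powell [13] shows that a poor initial matrix can cause a long transient on a quadratic.

We borrow two ideas from this work: slow recovery from a poor matrix [13], and prescribing a trajectory before interpolating the function [2, 10, 11]. What is new is that the method destroys its own accurate Hessian approximation, and does so infinitely often. We know of no earlier example of (2) with a smooth convex loss and a ridge penalty.

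## 2 The proximal BFGS method

Throughout, $g$ is convex with an $L_1$-Lipschitz gradient, $h$ is closed, proper and $\mu$-strongly convex, and $x^\star$ is the solution of (1). Proofs not given in the text are in the appendix.

### 2.1 The iteration

Write $s_k=x_{k+1}-x_k$, $y_k=\nabla g(x_{k+1})-\nabla g(x_k)$, and

$$\mathcal B(H,s,y):=H-\frac{Hss^TH}{s^THs}+\frac{yy^T}{s^Ty}. \tag{3}$$

This matrix maps $s$ to $y$. It is positive definite if $H\succ0$ and $s^Ty>0$.

**Algorithm 1** Proximal BFGS

Given $x_0\in\operatorname{dom}f$, $H_0\succ0$ and $\alpha\in(0,\frac12)$, repeat for $k=0,1,\dots$:

1. Set $\Delta x_k=\arg\min_d\ \nabla g(x_k)^Td+\frac12d^TH_kd+h(x_k+d)$.
2. Set $\Delta_k=\nabla g(x_k)^T\Delta x_k+h(x_k+\Delta x_k)-h(x_k)$.
3. Backtrack from $t_k=1$ until $f(x_k+t_k\Delta x_k)\le f(x_k)+\alpha t_k\Delta_k$.
4. Set $x_{k+1}=x_k+t_k\Delta x_k$ and $H_{k+1}=\mathcal B(H_k,s_k,y_k)$.

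This is Algorithm 1 of [8] with the BFGS update. When $h=\frac12\|\cdot\|^2$ and $t_k=1$, it reads

$$(H_k+I)x_{k+1}=H_kx_k-\nabla g(x_k),\qquad H_{k+1}=\mathcal B(H_k,s_k,y_k). \tag{4}$$

We call $(x_k,H_k)$ a *state*.

### 2.2 Backward steps

Iteration (4) can be reversed before $g$ has been chosen. Given a point $x^+$, an intended gradient $v^+$, a matrix $H^+\succeq0$ and a vector $s$, the *backward step along $s$* is

$$x=x^+-s,\qquad v=v^+-H^+s,\qquad H=\mathcal B(H^+,s,-v-x^+). \tag{5}$$

It is defined, and smooth in its data, when both denominators in (3) are positive. It preserves positive definiteness.

**Lemma 2.1** (Reversibility). *If $\nabla g(x)=v$ and $\nabla g(x^+)=v^+$ in (5), then (4) maps $(x,H)$ to $(x^+,H^+)$. Conversely, every iteration (4) with $H_k\succeq0$ and positive denominators is undone by the backward step along $s_k$.*

Indeed, both (4) and (5) say that $Hs=-v-x^+$, that $H^+s=v^+-v$, and that

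$$H-\frac{Hss^TH}{s^THs}=H^+-\frac{H^+ss^TH^+}{s^TH^+s}.$$

## 3 Convergence analysis

### 3.1 Global convergence

Powell's trace argument [12] gives an upper bound on the R-factor.

**Theorem 3.1** (Linear convergence). *Suppose $L_1<\mu/2$. Then Algorithm 1 always accepts the unit step. If $s_k^Ty_k>0$ for all $k$, then*

$$\|x_k-x^\star\|\le\|s_0\|\left(\frac{2L_1}{\mu}+\frac{\operatorname{tr}H_0}{\mu k}\right)^k,\qquad k\ge1.$$

For comparison, the proximal gradient method with step length $1/L_1$ contracts the error by $L_1/(L_1+\mu)$ at every iteration.

### 3.2 Convergence rate when the Hessian is nonsingular

After a unit step, $y_k-H_ks_k\in\partial f(x_{k+1})$, so

$$\mu\|x_{k+1}-x^\star\|\le\|y_k-H_ks_k\|. \tag{6}$$

Suppose $\nabla^2g$ is Lipschitz continuous in Theorem 3.1, and let $G=\nabla^2g(x^\star)$. Then $\sum_k\|y_k-Gs_k\|/\|s_k\|<\infty$. By (6), the Dennis–Moré criterion

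$$\|(H_k-G)s_k\|/\|s_k\|\to0 \tag{7}$$

implies Q-superlinear convergence.

Byrd and Nocedal [1, Theorem 3.2] prove that BFGS matrices satisfy (7) whenever $H_0\succ0$, $G\succ0$, all $s_k^Ty_k>0$, and the sum above is finite. A counterexample therefore needs $G$ to be singular. We show that one zero eigenvalue suffices.

## 4 A counterexample

We work in $\mathbb R^4$ with $h=\frac12\|\cdot\|^2$. Let $p$ denote the first three coordinates of $x$, and let $E=\{x:e_4^Tx=0\}$. Fix $b\in(0,\frac14]$. With a small absolute constant $\epsilon$, chosen in Lemma 4.4, define $a\in(0,b)$ and $\nu$ by

$$\nu:=\frac a{1+a}=\epsilon\,\frac b{1+b}.$$

Put

$$A=\operatorname{diag}(a,a,b),\qquad q(x)=\tfrac12p^TAp,\qquad D(c)=\operatorname{diag}(a,a,b,c).$$

The loss will be a perturbation of $q$.

### 4.1 Finite runs

Let $\mathcal G$ be the set of $C^\infty$ functions $g$ such that (i) $g=q$ near the origin, (ii) every derivative of $g-q$ of positive order is bounded, and (iii) $g-\eta q$ is convex for some $\eta>0$. We measure perturbations by

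$$\operatorname{dist}(g,\tilde g)=\sum_{j\ge1}2^{-j}\min\Big\{1,\ \sup_x\|\nabla^j(g-\tilde g)(x)\|\Big\}.$$

**Definition 4.1** (Runs). *A run of $g$ of length $N$ is a sequence of states $(x_k,H_k)$, $0\le k\le N$, satisfying (4), with distinct points, $H_k\succ0$, $s_k^Ty_k>0$, and $x_N=0$.*

*It is* firm *if $\nabla^2g(x)\succ0$ whenever $\|x\|\ge\|x_k\|$ for some $k<N$.*

*It is* regular *if the matrix produced by $N$ backward steps from $(0,0,H_N)$, viewed as a function of the $N$ step vectors, has a derivative at $(s_0,\dots,s_{N-1})$ that maps onto the symmetric matrices.*

Rescaling the points of a run of $q$ gives another run of $q$. We need two general lemmas: (i) runs in $E$ can be made firm, and (ii) a firm run can be continued by any sufficiently small firm run that starts with nearly the right matrix.

For $r>0$, let $\Phi$ be smooth and zero on $[0,r]$, with $\Phi''>0$ on $(r,\infty)$ and bounded derivatives of every positive order. Put

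$$W_r(x)=\Phi(\|x\|)-\Phi(\|p\|). \tag{8}$$

**Lemma 4.2** (Adding curvature). *Let $g\in\mathcal G$. For all small $\lambda>0$, the function $g+\lambda W_r$ belongs to $\mathcal G$, has a positive definite Hessian for $\|x\|>r$, and has the same gradient as $g$ on $E$.*

**Lemma 4.3** (Gluing). *Let $\mathcal R$ be a firm run of $g\in\mathcal G$ of length $N$, and let $\delta>0$. There is $\delta'\in(0,\delta)$ with the following property.*

*Suppose $\tilde g\in\mathcal G$ and $\operatorname{dist}(\tilde g,g)<\delta'$. Let $\mathcal R'$ be a firm run of $\tilde g$ of positive length, whose points have norm less than $\delta'$ and whose first matrix is within $\delta'$ of $H_N$. Then some $\hat g\in\mathcal G$ with $\operatorname{dist}(\hat g,g)<\delta$ has a firm run consisting of $N$ states, each within $\delta$ of the corresponding state of $\mathcal R$, followed by $\mathcal R'$.*

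*If $\mathcal R$ is regular, the new run can be chosen regular and with the same first matrix.*

### 4.2 Slow runs

A nearly singular matrix causes a long phase of linear convergence. To use Lemma 4.3, we need this phase to end exactly at the origin.

**Lemma 4.4** (Slow runs). *There is an absolute constant $\epsilon>0$ such that, for every $\kappa>0$ and $K\ge1$, the function $q$ has a run of length $K+1$ in $E$ with the following properties.*

1. *$\frac\nu3\|x_k\|<\|x_{k+1}\|<\|x_k\|$ for $0\le k<K$.*
2. *Its first matrix tends to $\operatorname{diag}(0,a,b,\kappa)$ as $K\to\infty$.*
3. *Its last matrix is the first matrix of a run of $q$ in $E$ of length two that ends with $D(\kappa)$.*

### 4.3 Loss of curvature information

If $H=D(0)$ and $s=\vartheta e_1+e_4$, the middle term of (3) removes $ae_1e_1^T$ for every $\vartheta\ne0$. Thus a step that is almost parallel to a flat direction of $g$ can erase correct curvature in another direction. The next lemma realizes this with positive definite matrices.

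**Lemma 4.5** (Collapse). *Let $g\in\mathcal G$ and $c,\delta>0$. There are $\kappa,r>0$ with the following property.*

*Let $\mathcal R$ be a run of $q$ in $E$ of positive length, whose points have norm at most $r$ and whose first matrix is within $r$ of $\operatorname{diag}(0,a,b,\kappa)$. Then some $\tilde g\in\mathcal G$ with $\operatorname{dist}(\tilde g,g)<\delta$ has a firm run consisting of four states followed by $\mathcal R$. Its points have norm less than $\delta$, and its first matrix is within $\delta$ of $D(c)$.*

Crucially, $r$ does not depend on the length of $\mathcal R$. After a fixed reduction of the error, the slow phase can last as long as we wish.

### 4.4 The lower bound

One more lemma lets us prescribe $H_0$.

**Lemma 4.6** (Initial run). *Let $0<c\le a/6$. Let $H^\circ\succ0$ be diagonal, with each diagonal entry different from that of $D(c)$. Then some $g\in\mathcal G$ with $\nabla^2g\preceq\frac32bI$ has a firm, regular run with first matrix $H^\circ$ and last matrix $D(c)$.*

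**Theorem 4.7** (No superlinear convergence). *There is an absolute constant $c_0>0$ with the following property. Let $h=\frac\mu2\|\cdot\|^2$ on $\mathbb R^4$, $0<L_1<\mu/2$ and $H_0\succ0$. Then there are a $C^\infty$ loss $g$ and a point $x_0$ such that:*

1. *$0\preceq\nabla^2g\preceq L_1I$, and $\nabla^2g$ is Lipschitz continuous. It is positive definite except at $x^\star=0$, where it has rank three.*
2. *Algorithm 1 has $t_k=1$, $s_k^Ty_k>0$ and $H_k\succ0$ for all $k$.*
3. *The lower bound (2) holds.*
4. *The set of $k$ with $\|x_{k+1}-x^\star\|\ge c_0(L_1/\mu)\|x_k-x^\star\|$ has upper density one.*

*Instead of prescribing $H_0$, we may require $x_0$ and $H_0$ to be arbitrarily close to $x^\star$ and $\nabla^2g(x^\star)$, with an arbitrarily small Lipschitz constant for $\nabla^2g$.*

By Section 3.2, the Dennis–Moré criterion fails in this example. If we move $\frac\delta2\|x\|^2$ from $h$ to $g$, for any sufficiently small $\delta>0$, the same algorithm terminates or converges Q-superlinearly on the same objective.

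**Corollary 4.8** (Elastic net). *Theorem 4.7 also holds for $h=\lambda\|\cdot\|_1+\frac\mu2\|\cdot\|^2$, $\lambda>0$, with a solution $x^\star$ whose coordinates are all positive.*

To see this, take $R>\sup_k\|x_k\|$ and use the loss $g(x-R\mathbf 1)-(\lambda+\mu R)\mathbf 1^Tx$. On the positive orthant, the objective and the subproblems are translates of the old ones, up to constants. The translated minimizers lie inside that orthant, so they are global minimizers. The pairs $(s_k,y_k)$ are unchanged.

## 5 Conclusion

The superlinear convergence theorem of [8] does not extend to BFGS on the basis of smoothness and strong convexity of $f$ alone. For $L_1<\mu/2$, the worst-case R-factor in $\mathbb R^4$, over sequences whose updates are defined, lies between $c_0L_1/\mu$ and $2L_1/\mu$.

The lower bound holds along a subsequence of iterations. Our loss is not analytic, and the null space of its Hessian is not constant. We make no claim for analytic losses, generic starting points, or limited-memory updates.

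## A Proofs

### A.1 Proof of Theorem 3.1

The subproblem's optimality condition and strong convexity of $h$ give $\Delta_k\le-\frac\mu2\|\Delta x_k\|^2$. Hence

$$f(x_k+\Delta x_k)-f(x_k)\le\Delta_k+\tfrac{L_1}2\|\Delta x_k\|^2\le\tfrac12\Delta_k,$$

and the unit step is accepted.

Let $\gamma_k=\|H_ks_k\|^2/s_k^TH_ks_k$, so that $\|H_ks_k\|\le\gamma_k\|s_k\|$. Cocoercivity gives $\|y_k\|^2\le L_1s_k^Ty_k$. Taking traces in (3) and summing,

$$\sum_{i<k}\gamma_i\le\operatorname{tr}H_0+kL_1.$$

The vector $y_k-H_ks_k$ is a subgradient at $d=0$ of the next subproblem, which is $\mu$-strongly convex. Together with (6), this gives

$$\mu\max\{\|s_{k+1}\|,\|x_{k+1}-x^\star\|\}\le(L_1+\gamma_k)\|s_k\|.$$

Multiply these inequalities and apply the arithmetic-geometric mean inequality. ∎

### A.2 Proof of Lemma 4.2

Write

$$g+\lambda W_r-\tfrac\eta2q=(g-\eta q)+\big(\tfrac\eta2q-\lambda\Phi(\|p\|)\big)+\lambda\Phi(\|x\|).$$

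The middle term is convex for small $\lambda$, because $A\succ0$ and $\Phi(\|p\|)$ has a bounded Hessian. The last term is convex, with a positive definite Hessian for $\|x\|>r$. Finally, $W_r$ vanishes near the origin, has bounded derivatives of positive order, and has zero gradient on $E$. ∎

### A.3 Proof of Lemma 4.3

For $k<N$, choose disjoint closed balls $U_k$ centered at $x_k$ that avoid the origin and on which $\nabla^2g\succ0$. Choose smooth cutoffs $\chi_k$ supported in $U_k$ and equal to one near $x_k$.

Let $(x',H')$ be the first state of $\mathcal R'$. From $(x',\nabla\tilde g(x'),H')$, take backward steps along $s_{N-1},\dots,s_0$. By Lemma 2.1 and continuity, the resulting triples $(\hat x_k,\hat v_k,\hat H_k)$ tend to $(x_k,\nabla g(x_k),H_k)$ as $\delta'\to0$, uniformly over the admissible $\tilde g$ and $\mathcal R'$.

If $\mathcal R$ is regular, the implicit function theorem lets us change these $N$ steps by $o(1)$ so that $\hat H_0=H_0$. The derivative with respect to these steps remains onto.

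Set

$$\hat g(x)=\tilde g(x)+\sum_{k<N}\chi_k(x)\big(\hat v_k-\nabla\tilde g(\hat x_k)\big)^Tx.$$

For small $\delta'$, we have $\nabla\hat g(\hat x_k)=\hat v_k$, and $\hat g=\tilde g$ near the points of $\mathcal R'$. The concatenation is therefore a run of $\hat g$.

Also $\operatorname{dist}(\hat g,g)\to0$, so $\nabla^2\hat g$ is uniformly positive definite on the balls $U_k$. Elsewhere it equals $\nabla^2\tilde g$. Thus $\hat g\in\mathcal G$ and the run is firm. ∎

### A.4 Proof of Lemma 4.4

**The iteration on $E$.** Consider a state with $x\in E$ and

$$H=\operatorname{diag}\big(A^{1/2}(I-\theta nn^T)A^{1/2},\ \kappa\big),$$

where $n\in\mathbb R^3$ is a unit vector and $\theta=\tau/(1+\tau)$ with $\tau\ge0$. For $g=q$, the step stays in $E$, and the last row and column of $H$ do not change. Identify $E$ with $\mathbb R^3$ and put

$$u=A^{-1/2}(A+I)p,\qquad \bar s=A^{1/2}s,\qquad M=(I+A^{-1})^{-1}=\nu\operatorname{diag}(1,1,1/\epsilon).$$

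Let $P$ be the orthogonal projection onto $\bar s^\perp$. Then (4) becomes

$$(M^{-1}-\theta nn^T)\bar s=-u,\qquad u^+=\theta(n^T\bar s)n,\qquad \tau^+n^+n^{+T}=\tau Pnn^TP. \tag{9}$$

The last identity is the inverse form of the BFGS update. It sends $I+\tau nn^T$ to $P(I+\tau nn^T)P+(I-P)$.

**A backward recursion.** Choose unit vectors $n_K,n_{K-1}$ at angle $\pi/4$ with third coordinates $\omega$ and $-\omega$, where

$$\omega^2=\frac{\epsilon}{\sqrt2(1-\epsilon)}\le\epsilon.$$

This is possible for small $\epsilon$, and it gives $n_K^TMn_{K-1}=0$. Set $\tau_K=3$, and let $\phi_k$ be the angle between $n_k$ and $n_{k+1}$. For $k=K-1,\dots,0$, define

$$\tau_k=\frac{\tau_{k+1}}{\cos^2\phi_k},\qquad \theta_k=\frac{\tau_k}{1+\tau_k},\qquad d_k=n_k-\cos\phi_k\,n_{k+1},$$

$$w_k=\nu(M^{-1}-\theta_kn_kn_k^T)d_k,\qquad n_{k-1}=w_k/\|w_k\|.$$

Let $\omega_k=|e_3^Tn_k|$. We claim that, for $-1\le k\le K-1$,

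$$\phi_k=\pi/4+O(\epsilon),\qquad \omega_k\le2^{k-K+1}\sqrt\epsilon. \tag{10}$$

All implied constants are absolute. Both statements hold for $k=K-1$, and the second also holds for $k=K$.

Suppose that, down to index $k$, the angles lie in $[\pi/6,\pi/3]$ and the second bound holds. Put $\Omega_k=\omega_k+\omega_{k+1}$. We have $\|d_k\|^2=n_k^Td_k=\sin^2\phi_k$, $|e_3^Td_k|\le\Omega_k$, and

$$w_k=d_k-\nu\theta_k\sin^2\phi_k\,n_k-(1-\epsilon)(e_3^Td_k)e_3.$$

Since $\nu\le\epsilon$, it follows that

$$\begin{aligned}
n_k^Tw_k&=(1-\nu\theta_k)\sin^2\phi_k+O(\Omega_k^2),\\
\|w_k\|^2&=(1-\nu\theta_k)^2\sin^4\phi_k+\sin^2\phi_k\cos^2\phi_k+O(\Omega_k^2),\\
|e_3^Tw_k|&\le2\epsilon\Omega_k.
\end{aligned}$$

For small $\epsilon$, we obtain $\|w_k\|\ge2/5$ and $\omega_{k-1}\le5\epsilon\Omega_k\le2^{k-K}\sqrt\epsilon$. Moreover, $\phi_{k-1}$ is acute and

$$\tan\phi_{k-1}\tan\phi_k=\frac{1+O(\Omega_k^2)}{1-\nu\theta_k}.$$

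Put $\ell_k=\log(\sqrt{1-\nu}\tan\phi_k)$. Since $1-\theta_k\le(3/4)^{K-k}$,

$$|\ell_{k-1}|\le|\ell_k|+O\big(\epsilon(3/4)^{K-k}\big).$$

As $\ell_{K-1}=O(\epsilon)$, summation gives $\ell_{k-1}=O(\epsilon)$ with a constant independent of $k$ and $K$. This closes the induction for small $\epsilon$ and proves (10).

**The run.** Start (9) from $u_0=n_{-1}$, $n_0$ and $\tau_0$. If $k<K$ and $u_k=\beta n_{k-1}$ with $\beta\ne0$, then

$$\bar s_k=-\frac{\beta\nu}{\|w_k\|}d_k,\qquad u_{k+1}=-\frac{\beta\nu\theta_k\sin^2\phi_k}{\|w_k\|}n_k,\qquad Pn_k=\cos\phi_k\,n_{k+1}.$$

Thus the iteration follows the recursion. At index $K$, the step is $\bar s_K=-Mu_K$, because $n_K^TMn_{K-1}=0$. Hence $u_{K+1}=0$, and this step leaves the matrix unchanged.

For $k<K$, (10) and $\theta_k\ge3/4$ give

$$\|u_{k+1}\|/\|u_k\|=\nu\theta_k\big(2^{-1/2}+O(\epsilon)\big)\in[\nu/2,\nu].$$

For $k\le K$, we have $\|x_k\|^2=u_k^TM(I-M)u_k$ and $\omega_{k-1}^2\le\epsilon$, so

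$$\nu(1-\nu)\|u_k\|^2\le\|x_k\|^2\le2\nu(1-\nu)\|u_k\|^2.$$

These bounds prove property 1 and show that the points are distinct.

Rotations about $e_3$ commute with $A$, so we may assume $e_2^Tn_0=0<e_1^Tn_0$. Then $n_0\to e_1$ and $\theta_0\to1$ as $K\to\infty$, which is property 2.

For property 3, start with $n=n_K$, $\theta=3/4$ and $u=-(M^{-1}-\theta nn^T)n$. By (9), $\bar s=n$, $u^+=\theta n\ne0$ and $\tau^+=0$. The matrix is now $D(\kappa)$, and the next step reaches the origin. ∎

### A.5 Proof of Lemma 4.5

We choose positive numbers

$$\sigma_1,\quad\sigma_2,\quad\kappa,\quad\vartheta,\quad r$$

in this order, each sufficiently small given the earlier ones. Put $T=\sigma_1/c$ and $\sigma_0=\sigma_1+T$. We require that $2\sigma_0<\delta$, that $g=q$ for $\|x\|\le2\sigma_0$, and that $\sigma_2<\sigma_1$.

**A singular trajectory.** Define

$$c_2=\frac{(1+\kappa)\sigma_2}{\sigma_1+\sigma_2},\qquad \sigma_3=\sigma_2\frac{c_2-\kappa}{1+c_2}.$$

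As $\kappa\to0$, $\sigma_3$ tends to $\bar\sigma_3:=\sigma_2^2/(\sigma_1+2\sigma_2)\in(0,\sigma_2)$. Direct substitution shows that the following data satisfy (4), with $v_i$ in place of $\nabla g(x_i)$.

| $i$ | $x_i$ | $v_i$ | $H_i$ |
|---|---|---|---|
| 1 | $(1+a)\vartheta e_1+\sigma_1e_4$ | $\sigma_2e_4$ | $\operatorname{diag}(a,a,b,0)$ |
| 2 | $a\vartheta e_1-\sigma_2e_4$ | $-\kappa\sigma_2e_4$ | $\operatorname{diag}(0,a,b,c_2)$ |
| 3 | $-\sigma_3e_4$ | $-\kappa\sigma_3e_4$ | $\operatorname{diag}(0,a,b,\kappa)$ |
| 4 | $0$ | $0$ | $\operatorname{diag}(0,a,b,\kappa)$ |

All denominators are positive. In particular, $s_1=-\vartheta e_1-(\sigma_1+\sigma_2)e_4$ and $s_1^TH_1s_1=a\vartheta^2$.

**A positive definite trajectory.** Let $(\tilde x_4,\tilde H_4)$ be the first state of $\mathcal R$, and put $\tilde v_4=\nabla q(\tilde x_4)$. Backward steps along $s_3$ and $s_2$ give triples $(\tilde x_i,\tilde v_i,\tilde H_i)$ that tend to rows 3 and 2 as $r\to0$.

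We choose the next backward step to make $\tilde H_1$ block diagonal. A backward step along $s$ from row 2 gives $\mathcal B(H_2,s,z)$, where $y=H_2s$ and $z=y-v_2-x_2$. Let $\Pi$ extract the first three coordinates. The off-diagonal part of the last column of this matrix is

$$F(s)=-\Pi y\,\frac{e_4^Ty}{s^Ty}+\Pi z\,\frac{e_4^Tz}{s^Tz}.$$

At $s=s_1$, we have $\Pi y=0$ and $z=-a\vartheta e_1$. Hence $F(s_1)=0$ and

$$F'(s_1)\zeta=\left(-\frac{c_2\zeta_4}{\vartheta},\ \frac{a\zeta_2}{\sigma_1+\sigma_2},\ \frac{b\zeta_3}{\sigma_1+\sigma_2}\right).$$

This derivative is onto. By the implicit function theorem, there is $\tilde s_1=s_1+o(1)$ for which the backward step from $(\tilde x_2,\tilde v_2,\tilde H_2)$ gives

$$\tilde H_1=\operatorname{diag}(S,c_1).$$

As $r\to0$, the new triple tends to row 1, so $S\to A$ and $c_1\to0$. Since $\tilde H_4\succ0$, all the new matrices are positive definite. In particular, $c_1>0$.

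A last backward step along $-Te_4$ gives

$$\tilde x_0=\tilde x_1+Te_4,\qquad \tilde v_0=\tilde v_1+Tc_1e_4,\qquad \tilde H_0=\operatorname{diag}(S,0)+\frac{ww^T}{Te_4^Tw},$$

where $w=\tilde v_0+\tilde x_1$. For small $\sigma_2,\vartheta,r$, the vector $w$ is as close as we wish to $\sigma_1e_4$. Thus this step is defined, and $\tilde H_0$ is within $\delta$ of $D(c)$.

**Convex interpolation.** Put $\xi_i=\tilde v_i-\nabla q(\tilde x_i)$ and

$$z_0=\xi_0-\xi_1,\qquad z_1=\xi_1,\qquad z_2=\xi_2-\xi_3,\qquad z_3=\xi_3.$$

Then $z_0=Tc_1e_4\ne0$ exactly. By taking $\vartheta$ and then $r$ small, we make $z_1,z_2,z_3$ arbitrarily close to

$$\sigma_2e_4,\qquad-\kappa(\sigma_2-\sigma_3)e_4,\qquad-\kappa\sigma_3e_4.$$

For $i=0,1,2,3$, choose a smooth convex function $\psi_i$ on $\mathbb R$ that is zero to the left of a compact interval and has slope one to its right. Place these four intervals inside

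$$(\sigma_1,\sigma_0),\qquad(0,\sigma_1),\qquad(\bar\sigma_3,\sigma_2),\qquad(0,\bar\sigma_3),$$

respectively. We fix $\psi_0,\psi_1$ before choosing $\sigma_2$, and $\psi_2,\psi_3$ before choosing $\kappa$. Define the convex function

$$\Gamma(x)=\sum_{i=0}^3\|z_i\|\,\psi_i\big(z_i^Tx/\|z_i\|\big).$$

The points $\tilde x_0,\dots,\tilde x_3$ are close to $\sigma_0e_4,\sigma_1e_4,-\sigma_2e_4,-\bar\sigma_3e_4$. The directions of $z_0,\dots,z_3$ are close to $e_4,e_4,-e_4,-e_4$. The gradients of $\Gamma$ at the four points are therefore exactly

$$z_0+z_1=\xi_0,\qquad z_1=\xi_1,\qquad z_2+z_3=\xi_2,\qquad z_3=\xi_3.$$

Also, $\Gamma$ vanishes on a ball about the origin whose radius is independent of $r$. For small $r$, this ball contains the points of $\mathcal R$ in its interior.

In the sum defining $\Gamma$, term 1 is made small by the choice of $\sigma_2$, terms 2 and 3 by that of $\kappa$, and term 0 by that of $r$. Thus $\operatorname{dist}(g+\Gamma,g)<\delta$ uniformly in $\mathcal R$, and $g+\Gamma$ has the required run.

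It remains to make the run firm. Choose $r'>0$ smaller than the norms of all its nonzero points. Define $\Gamma_\lambda$ as above, with $\xi_i-\lambda\nabla W_{r'}(\tilde x_i)$ in place of $\xi_i$. Since all four $z_i$ are nonzero, the interpolation remains valid for small $\lambda$. By Lemma 4.2, $\tilde g=g+\lambda W_{r'}+\Gamma_\lambda$ has all the stated properties for small $\lambda>0$. ∎

### A.6 Proof of Lemma 4.6

Write $D=D(c)$ and $\beta_i=(H^\circ_{ii}-D_{ii})/(1+H^\circ_{ii})$, so that $0<|\beta_i|<1$. Consider the loss $\frac12x^TDx$ and a positive diagonal matrix whose $i$-th entry is $H^\circ_{ii}$. Iteration (4) sends $e_i$ to $\beta_ie_i$ and then to $0$, and replaces that entry by $D_{ii}$. We join four such blocks.

Start from $(0,0,D)$. For $i=4,3,2,1$, take backward steps along $s'=-\beta_ie_i+\zeta_i$ and then $s=(\beta_i-1)e_i$, where $\zeta_i\in\mathbb R^4$. Between blocks, multiply the current point and gradient by $\eta$. The resulting matrix $F(\eta,\zeta)$ is smooth near $(0,0)$, and $F(0,0)=H^\circ$.

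At $\eta=0$, block $i$ acts by

$$H\mapsto\mathcal B\big(H,s,Hs+(H+I)s'\big).$$

At the diagonal base point, its derivative preserves the variations of entries outside row and column $i$. The variation of that row and column can be set freely by $\zeta_i$. Setting the four columns in turn shows that $\partial_\zeta F(0,0)$ is onto. Hence there is $\zeta(\eta)\to0$ with $F(\eta,\zeta(\eta))=H^\circ$, and $\partial_\zeta F$ is still onto there.

Backward steps commute with a common rescaling of points, gradients and steps. For small $\eta>0$, scaling block $i$ by $\eta^{i-1}$ therefore gives eight consecutive backward steps. The points of block $i$ are $\eta^{i-1}(e_i+o(1))$ and $\eta^{i-1}(\beta_ie_i+o(1))$. Their gradients satisfy $v_k=Dx_k+o(\eta^{i-1})$.

In (8), take $r=\eta^4$, $\Phi''\le3$, and $\Phi'(t)=t$ on $[2r,2]$. Since $c\le a/6$, the function $g^\circ=q+cW_r$ belongs to $\mathcal G$. Its Hessian is at most $(b+a/2)I$ and is positive definite for $\|x\|>r$. On $2r\le\|x\|\le2$, we have $\nabla^2g^\circ\succeq cI$ and $\nabla g^\circ(x)=Dx+O(r)$.

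For each point $x_k$ of block $i$, add to $g^\circ$ the function

$$\chi\big((x-x_k)/\eta^{i-1}\big)\,\big(v_k-\nabla g^\circ(x_k)\big)^T(x-x_k),$$

where $\chi$ is a fixed cutoff with small support, equal to one near zero. For small $\eta$, the supports are disjoint and lie in the annulus $2r\le\|x\|\le2$. The Hessians of these corrections are $o(1)$. The resulting function has the required firm, regular run and Hessian bound. ∎

### A.7 Proof of Theorem 4.7

Dividing $g$, $h$ and $H_0$ by $\mu$ and rotating coordinates, we may assume that $\mu=1$ and $H_0$ is diagonal. Choose $b\in[L_1/3,L_1/2]$ and $c\in(0,a/6]$ so that Lemma 4.6 applies with $H^\circ=H_0$. Only finitely many values are excluded. Let $g_0$ and $\mathcal R_0$ be the function and run it supplies. Set $\rho=\nu/4$ and $c_0=\epsilon/15$, so that $\rho\ge c_0L_1$.

We construct $g_j\in\mathcal G$ with firm, regular runs $\mathcal R_j$ of length $N_j$. Each starts with the matrix $H_0$ and ends with a matrix $D(\kappa_j)$, where $\kappa_0=c$.

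**One stage.** Given $g_j$, $\mathcal R_j$ and a tolerance $\delta_j>0$, proceed as follows.

1. Obtain $\delta'$ from Lemma 4.3 with tolerance $\delta_j/2$. Obtain $\kappa_{j+1}$ and $r$ from Lemma 4.5 applied to $g_j,\kappa_j,\delta'$.
2. Take the run of Lemma 4.4 with $\kappa=\kappa_{j+1}$, scaled so that its first point has norm $r$. Choose $K$ so large that Lemma 4.5 applies to it and
$$K\ge j(N_j+4),\qquad r(\nu/3)^K>\rho^{N_j+4+K}.$$
3. Prepend four states by Lemma 4.5, and glue the result to $\mathcal R_j$. With $k_j=N_j+4+K$, the new run satisfies
$$\|x_{k_j}\|>\rho^{k_j},\qquad \|x_{k+1}\|>\rho\|x_k\|\quad(N_j+4\le k<k_j). \tag{11}$$
4. Scale the run of length two in Lemma 4.4 close to the origin, where the current loss equals $q$. Make it firm by Lemma 4.2 and glue it on. Use a tolerance less than $\delta_j/2$ that preserves (11).

This defines $g_{j+1}$ and $\mathcal R_{j+1}$. The function and the existing states change by less than $\delta_j$.

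**The tolerances.** Let $r_j$ be the smallest norm of a nonzero point of $\mathcal R_j$. At the start of stage $j$, the following open conditions hold:

- The points $x_k$ with $k<N_j$ are distinct, and their matrices are positive definite.
- The inequalities (11) from all earlier stages hold.
- $\nabla^2g_j\succ0$ on the compact set $\{r_j\le\|x\|\le j\}$, and $\sup_x\|\nabla^2g_j(x)\|<L_1$.

Choose $\delta_j$ so that these conditions survive any change of at most $2\delta_j$ in the function and the states. For $j\ge1$, also require $\delta_j\le\delta_{j-1}/2$.

**The limit.** All changes from stage $j$ onward sum to at most $2\delta_j$. Since $g_j(0)=0$, the functions $g_j$ converge with all derivatives to a convex $C^\infty$ function $g$ with bounded third derivative. We have $\nabla g(0)=0$ and $\nabla^2g(0)=D(0)$. Since $r_j\to0$, property 1 follows.

Each state also converges. In the limit, $H_k\succ0$, $s_k\ne0$ and $s_k^Ty_k=s_k^TH_{k+1}s_k>0$, so (4) passes to the limit. By Theorem 3.1, unit steps are accepted, and the limiting sequence is the output of Algorithm 1. This proves property 2. Properties 3 and 4 follow from (11) and $K\ge j(N_j+4)$.

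For the last assertion, start instead with $g_0=q$ and the run of length zero at $(0,D(c))$. Drop regularity, the requirement on the first matrix, and the condition involving $r_0$. Then $g$ is within $2\delta_0$ of $q$, and the first state is within $2\delta_0$ of $(0,D(c))$. Take $c$ and $\delta_0$ small. ∎
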